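\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\LC}{\mathrm{LC}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\eps}{\varepsilon}

\title{How Sharp Can a Noise Threshold Be?\\ Trading Pulls for Arms in Infinite-Armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the infinite-armed bandit problem, the number of pulls per arm sets the variance of the Gaussian noise through which the population of arms is seen. Prior work found pairs of populations whose divergence collapses once this variance passes a threshold. We determine how abrupt such a collapse can be, over all pairs of distributions. If the noise variance is multiplied by $r$, a squared Hellinger distance or KL divergence of size $\eps$ can fall to $\eps^{\gamma(r)+o(1)}$ and no further. The exponent $\gamma(r)$ is the same in every fixed dimension, and we characterize it exactly by an extremal problem for subharmonic functions. It always exceeds the exponent $r$ that holds under log-concavity. It equals $(\frac12+\frac2\pi)r+O(1/r)$ for large $r$, and $1+(\frac2{\pi^2}+o(1))\eta\log^2(1/\eta)$ at $r=1+\eta$. It is also the exchange rate between pulls and arms: for bounded arm means, any algorithm using $n$ arms and $m=n^{o(1)}$ pulls per arm can be simulated with $n^{\gamma(r)+o(1)}$ arms and $m/r$ pulls per arm, and this exponent is optimal.
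\end{abstract}

\section{Introduction}

In the infinite-armed bandit problem \citep{berry}, arms have hidden means drawn independently from a distribution $F$, and a pull returns the arm's mean plus standard Gaussian noise. Averaging $m$ pulls gives a draw from $F*\mathcal N(0,1/m)$. The number of arms needed to tell $F_1$ from $F_2$ is therefore governed by the divergence between two Gaussian convolutions.

While studying median estimation, \citet[Lemma 5]{wang} found that this divergence can behave like a threshold. They construct a pair whose KL divergence is of order $\eps^{3/2}$ when the noise variance is at most $c\eps$, but is below any prescribed power of $\eps$ when the variance reaches $\eps^{1-\theta}$. Their example prompts a question that no longer involves the median: \emph{how sharp can such a threshold be?} Could a one percent increase in noise turn a polynomial sample size into a superpolynomial one? If the number of pulls per arm is halved, how many arms always make up for it?

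Fourier analysis suggests an answer. Multiplying the variance by $r$ raises the attenuation of each frequency to the power $r$, so one expects $n$ arms to become at most $n^r$. We show that this is false for every $r>1$, and we find the correct exponent $\gamma(r)$. No assumption is made on the support, tails or smoothness of the distributions. Table~\ref{tab} summarizes the results.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|c|c|c|c|}\hline
Pairs & Variance ratio & Exponent & Reference\\\hline
$(F_1+F_2)/2$ log-concave & $r>1$ & at most $r$ & \citet{kp}\\\hline
All & $r>1$ & exactly $\gamma(r)$, and $\gamma(r)>r$ & Theorems \ref{thm:main} and \ref{thm:eval}(a)\\\hline
All & $r\to\infty$ & $(\frac12+\frac2\pi)r+O(1/r)$ & Theorem \ref{thm:eval}(b)\\\hline
All & $r=1+\eta\downarrow1$ & $1+(\frac{2}{\pi^2}+o(1))\eta\log^2\frac1\eta$ & Theorem \ref{thm:eval}(c)\\\hline
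\end{tabular}
\caption{The largest power to which the squared Hellinger distance can be raised when the noise variance is multiplied by $r$. The last three rows also hold for the KL divergence.}
\label{tab}
\end{table}

The Fourier prediction fails because these divergences give extra weight to regions of low density. When the population has a gap, added noise attenuates the signal inside the gap and also fills the gap with mass from outside. The exponent $\gamma(r)$ measures the worst combination of the two effects.

Section~\ref{sec:form} defines the exponent and Section~\ref{sec:exp} characterizes and evaluates it. Sections~\ref{sec:ub} and \ref{sec:lb} present the upper and lower bounds, and Section~\ref{sec:alg} applies them to bandit algorithms. The proofs are in the appendices.

\subsection{Related works}

H\"older stability of the backward heat equation in $L^2$ is classical and follows from log-convexity \citep{an}. The closest result for statistical divergences is due to \citet[Theorem 2.4]{kp}. They prove log-convexity, in the noise variance, of the $L^2$ norm of a likelihood ratio with respect to a log-concave measure, when both measures are smoothed. Applied to $(F_1+F_2)/2$, this gives the first row of Table~\ref{tab}. Our results show that this exponent fails for general pairs and identify its replacement. \citet{pw} and \citet{ko} study strong data-processing inequalities for Gaussian noise, which bound the divergence after smoothing from above. We bound it from below.

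A second line of work compares different divergences between Gaussian mixtures at one noise level, with constants that depend on the support or tails \citep{jpw,jg}. In deconvolution, \citet{ks} obtain polynomial $L^2$ rates for recovering a Gaussian mixture from samples of a noisier one. Corollary~\ref{cor:dec} gives the minimax exponent for this task in Hellinger loss. To our knowledge, the sharp exponent for arbitrary pairs at two noise levels has not been determined before.

We borrow several tools. Duality between two-point lower bounds and linear estimators goes back to \citet{dl}; see also \citet{pw2}. \citet{psw} combined such duality with complex analysis in population recovery. We construct entire functions by the standard H\"ormander--Bombieri argument \citep{hor}, and we solve a first-order equation adapted to the Gaussian density in the manner of \citet{stein}.

\section{Problem formulation}\label{sec:form}

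Let $\varphi_t$ be the density of $\mathcal N(0,tI_d)$. The bandit problem corresponds to $d=1$. For distributions $F_1,F_2$ on $\R^d$, put $p_t=F_1*\varphi_t$ and $q_t=F_2*\varphi_t$, and define
\[
H_t^2=\int(\sqrt{p_t}-\sqrt{q_t})^2,\qquad \LC_t=\int\frac{(p_t-q_t)^2}{p_t+q_t},\qquad \KL_t=\int p_t\log\frac{p_t}{q_t}.
\]
All three are nonincreasing in $t$. They satisfy $H_t^2\le\LC_t\le2H_t^2$ and $H_t^2\le\KL_t$. With $m$ pulls per arm, testing $F_1$ against $F_2$ takes $\Theta(1/H^2_{1/m})$ arms.

\begin{defn}[Threshold exponent]
For $r>1$, let $\gamma(r)$ be the infimum of those $\gamma>0$ for which there is a constant $C$ such that $H_1^2\le C(H_r^2)^{1/\gamma}$ for all distributions $F_1,F_2$ on $\R$.
\end{defn}

By rescaling, the variances $(1,r)$ may be replaced by $(\sigma^2,r\sigma^2)$ for any $\sigma>0$. Below, $N$ is a large real parameter. Constants $C$ and $O(\cdot)$ terms may depend on fixed parameters such as $r$ and $d$, but never on $N$ or on the distributions.

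\section{The threshold exponent}\label{sec:exp}

\subsection{Exact characterization}

For $R\ge0$, define
\[
V(x)=\frac{(R^2-x^2)_+}{2},\qquad
W(x)=\begin{cases}\dfrac{R^2-2x^2}{4r},&|x|\le R/2,\\[2mm] \dfrac{(R-|x|)_+^2}{2r},&|x|\ge R/2,\end{cases}\qquad
Q(x+iy)=\frac12+W(x)+\frac{y^2}{2r}.
\]
Let $\cS_R$ be the class of subharmonic functions $u$ on $\C$ with $u\le Q$ on $\C$ and $u\le V$ on $\R$. It contains $u=0$. Set
\begin{equation}\label{eq:J}
c(R)=\sup_{u\in\cS_R,\ y>0}\Big[u(iy)-\frac{y^2}2\Big],\qquad
J(R)=\max\Big\{2c(R)-\frac{R^2}2,\ \frac{R^2}2\Big\},\qquad J^*=\inf_{R\ge0}J(R).
\end{equation}
We have $0\le c(R)\le Q(0)$. Appendix~\ref{app:eval} shows directly from \eqref{eq:J} that $0<J^*<1/r$.

\begin{thm}[Sharp reverse data processing]\label{thm:main}
For every $r>1$ we have $\gamma(r)=1/J^*$. More precisely:
\begin{itemize}
\item[(a)] If $\gamma>1/J^*$, there is $C=C(r,\gamma,d)$ such that all distributions $F_1,F_2$ on $\R^d$ satisfy
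\[
H_1^2\le C\,(H_r^2)^{1/\gamma},\qquad \KL_1\le C\,\big(\KL_r^{1/\gamma}+\KL_r\big).
\]
\item[(b)] If $0<\gamma<1/J^*$, there is $C$ such that, for every large $N$, some pair $F_1,F_2$ supported on $[-C\sqrt N,C\sqrt N]$ satisfies $1/3\le dF_2/dF_1\le3$ and
\[
H_1^2\ge e^{-N/\gamma},\qquad \KL_r\le Ce^{-N}.
\]
\end{itemize}
\end{thm}

The pairs in (b) can be placed on a line in $\R^d$. The exponent is thus optimal for both divergences in every dimension.

\subsection{Large and small variance ratios}

\begin{thm}\label{thm:eval}
Let $\kappa=\frac12+\frac2\pi=1.1366\ldots$
\begin{itemize}
\item[(a)] For every $r>1$, $\gamma(r)>r$.
\item[(b)] For every $r>1$, $\kappa r-\frac1{2r}\le\gamma(r)\le\kappa r+\frac3r$.
\item[(c)] As $\eta\downarrow0$, $\gamma(1+\eta)=1+\big(\frac2{\pi^2}+o(1)\big)\eta\log^2\frac1\eta$.
\end{itemize}
\end{thm}

By (c), $\gamma$ is continuous at $1$ but has a vertical tangent there. Theorem~\ref{thm:main}(a) and monotonicity in the variance now give the following answer to our first question.

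\begin{cor}[No jumps]
Fix $d$ and $a>0$. Let $F_1,F_2,\sigma$ depend arbitrarily on $\eps\to0$, and suppose $\KL_{\sigma^2}\ge\eps^{a+o(1)}$. Then $\KL_{r\sigma^2}\ge\eps^{a\gamma(r)+o(1)}$ for each fixed $r>1$, and $\KL_{(1+o(1))\sigma^2}\ge\eps^{a+o(1)}$.
\end{cor}

In particular, a superpolynomial collapse always requires the variance to grow by an unbounded factor.

\section{Upper bounds via approximate deconvolution}\label{sec:ub}

Write $f^N(z)=Nf(z/\sqrt N)$ and $L=R\sqrt N$, and put
\[
U(x)=\frac{(R-|x|)_+^2}{2r},\qquad w(x)=\Big(1+\frac{|x|^2}{2d}\Big)^{-d}.
\]
The parameter $R$ describes a gap. If $p_1+q_1$ is about $e^{-L^2/2}$ at the origin, the population near $x$ has mass at most about $e^{-V^N(x)}$. After noise of variance $r$, its density is at most about $e^{-U^N(x)}$.

To recover $(p_1-q_1)(0)$ from $p_r-q_r$, we approximate the narrow Gaussian by a function $K=k*\varphi_r$. Inside the gap we can afford both a larger error and a larger kernel $k$. The main observation is that $M=K'+zK$ is unchanged when $e^{-z^2/2}$ is subtracted from $K$. Hence the single entire function $M$ obeys the constraint on the error, which gives $V$, and the constraint on $K$, which gives $Q$. The function $u$ in \eqref{eq:J} plays the role of a normalized $\log|M|$.

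\begin{lem}\label{lem:M}
Let $R\ge0$ and $c<c(R)$. There are $\beta,C>0$ such that, for every large $N$, some odd entire function $M$ satisfies
\[
|M(z)|\le Ce^{Q^N(z)-\beta|z|^2}\ \text{on }\C,\qquad |M(x)|\le Ce^{V^N(x)-\beta x^2}\ \text{on }\R,\qquad \Big|\int_0^\infty M(iy)e^{-y^2/2}dy\Big|\ge e^{cN}.
\]
\end{lem}

\begin{lem}\label{lem:k}
Let $R\ge0$ and $c<c(R)$. For every large $N$ there is $k:\R^d\to\C$ with
\[
|k(x)|\le Ce^{-cN}w(x)\,e^{(N+U^N(x))/2},\qquad
\big|e^{-|x|^2/2}-k*\varphi_r(x)\big|\le Ce^{-cN}\big(w(x)+e^{(L^2-|x|^2)/2}\big).
\]
\end{lem}

We apply Lemma~\ref{lem:k} around each point, with $R$ matched to the gap at that point. The weight $w$ localizes the estimate, so no tail assumption is needed.

\begin{prop}\label{prop:LC}
For $0<a<J^*$, all pairs on $\R^d$ satisfy $\LC_1\le C\,\LC_r^a$.
\end{prop}

\begin{prop}\label{prop:KL}
All pairs on $\R^d$ satisfy $\KL_1\le C\,\LC_1\log(C/\LC_1)+8r\,\KL_r$.
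\end{prop}

Theorem~\ref{thm:main}(a) follows by taking $1/\gamma<a<J^*$ and using $H_t^2\le\LC_t\le\min\{2,2H_t^2,2\KL_t\}$.

\section{Lower bounds via duality}\label{sec:lb}

The argument can be reversed. If no perturbation were visible at variance $1$ and hidden at variance $r$, duality would supply a very good kernel. That kernel would yield a member of $\cS_R$ exceeding the supremum in \eqref{eq:J}. From now on, $h_t$, $\mu_t$ and $\nu_t$ denote the convolutions of $h$, $\mu$ and $\nu$ with $\varphi_t$.

\begin{lem}\label{lem:h}
Let $d=1$, $R\ge0$ and $c>\max\{c(R),R^2/2\}$. There is $\beta>0$ such that, for every large $N$, some real, continuous, compactly supported $h$ satisfies
\[
\|h\|^2:=\int h^2e^{2V^N+2\beta x^2}dx+e^N\int h_r^2\,e^{U^N+2\beta x^2}dx=1,\qquad \int e^{-x^2/2}h\,dx>e^{-cN}.
\]
\end{lem}

In Appendix~\ref{app:lb} we prove Theorem~\ref{thm:main}(b) by adding $h$ to a population that is sparse on $(-L,L)$.

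\section{Offline and online algorithms}\label{sec:alg}

An \emph{$(n,m)$-algorithm} uses at most $n$ arms and at most $m$ pulls per arm, and may be adaptive. It is \emph{offline} if it pulls each of $n$ arms exactly $m$ times. We assume that $m$ and $m/r$ are integers.

\begin{thm}[Exchanging pulls for arms]\label{thm:alg}
Fix $r>1$ and $\theta,\delta\in(0,1)$. There is a constant $C$ with the following properties.
\begin{itemize}
\item[(a)] Let $n'\ge C(\sqrt m\,n^{\gamma(r)})^{1+\theta}$. For every $(n,m)$-algorithm there is an offline $(n',m/r)$-algorithm whose output has the same law up to total variation $\delta$, for every $F$ on $[-1,1]$.
\item[(b)] For all large $n$ and all $m\ge C\log n$, there are $F_1,F_2$ on $[-1,1]$ that an offline $(n,m)$-algorithm distinguishes with error at most $\delta$. Yet the two laws of the observations of any $(n^{\gamma(r)-\theta},m/r)$-algorithm are within total variation $\delta$.
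\end{itemize}
\end{thm}

Part (a) transfers a PAC guarantee for any functional $g(F)$. Since $\gamma(2)>2$, part (b) shows that squaring the number of arms does not always make up for halving the pulls. The same argument determines a deconvolution rate.

\begin{cor}\label{cor:dec}
Let $A_n=n^{o(1)}$ with $A_n/\sqrt{\log n}\to\infty$. Over all $F$ supported on $[-A_n,A_n]$, the minimax squared Hellinger risk for estimating $F*\varphi_1$ from $n$ samples of $F*\varphi_r$ is $n^{-1/\gamma(r)+o(1)}$.
\end{cor}

\section{Conclusion}

We determined the fastest polynomial rate at which added Gaussian noise can erase the difference between two distributions, and showed that it governs the exchange of pulls for arms. The characterization is exact for every $r$, and we evaluated it asymptotically at both ends. We do not have a closed form at intermediate $r$, and we have not determined the subpolynomial factors at the critical exponent. The dependence of the constants on the dimension and the analogous exponent for Bernoulli rewards are natural next questions.

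\appendix

\section{Auxiliary results}

We use \citet[Theorem 4.4.2]{hor} in one variable. If $\psi$ is subharmonic on $\C$ and $\int|g|^2e^{-\psi}<\infty$, there is $f$ with $\bar\partial f=g$ and
\begin{equation}\label{eq:hor}
\int_\C|f|^2e^{-\psi}(1+|z|^2)^{-2}\le\int_\C|g|^2e^{-\psi}.
\end{equation}

The function $W$ is $C^1$ with $W''\ge-1/r$, so $x\mapsto W(x)+(x-\xi)^2/(2r)$ is convex. Its derivative vanishes at $x=(R+\xi)/2$ when $0\le\xi\le R$, and at $x=\xi$ when $\xi\ge R$. Substitution and symmetry give
\begin{equation}\label{eq:UW}
\tfrac12U(\xi)=\min_{x\in\R}\Big[W(x)+\frac{(x-\xi)^2}{2r}\Big].
\end{equation}

The weight $w$ is integrable on $\R^d$. It satisfies $w(x)\ge e^{-|x|^2/2}$ and $w(x+y)\le Cw(x)/w(y)$. In particular, $w*\varphi_r\le Cw$.

\begin{lem}\label{lem:local}
Let $f$ be entire with $|f|\le B$ on $|z-z_0|\le3$, and let $I$ be a unit segment with endpoint $z_0$. For every integer $j\ge1$,
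\[
|f(z_0)|+|f'(z_0)|\le Cj^3\big(\|f\|_{L^2(I)}+B3^{-j}\big),
\]
where $C$ is absolute.
\end{lem}
\begin{proof}
The Taylor polynomial $P$ of degree $j$ at $z_0$ is within $B3^{-j}$ of $f$ on $I$. On $I$, the inequalities of Nikolskii and Markov give $\|P\|_\infty\le(j+1)\|P\|_2$ and $\|P'\|_\infty\le2j^2\|P\|_\infty$. Since $P$ and $f$ have the same value and derivative at $z_0$, the claim follows.
\end{proof}

We always take $j=\lceil AN\rceil$ with $A$ a large constant, so that $j^33^{-j}$ is below any required $e^{-CN}$.

\section{Proofs of upper bounds}

\subsection{Proof of Lemma \ref{lem:M}}

\paragraph{Regularization.}
Choose $u\in\cS_R$ and $z_0=iy_0$ with $y_0>0$ and $u(z_0)-y_0^2/2>c$. Let $\cP V$ be the Poisson extension of $V$ to both half-planes. Since $u$ is bounded above on $|y|\le1$, the maximum principle gives $u\le\cP V+C|y|$ there. Hence
\begin{equation}\label{eq:near}
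u(x+iy)\le V(x)+o(1)\quad\text{as }y\to0,\text{ uniformly in }x.
\end{equation}
For $0<\delta<y_0/2$, obtain $u_1$ by replacing $u$ in the disc $|z-z_0|<\delta$ with the Poisson integral of its boundary values. Then $u_1\ge u$ is subharmonic, and it is harmonic near $z_0$. Define the subharmonic function
\[
\psi=(1-\eps)u_1+\frac{\eps(y^2-x^2)}{4r}-\eps,\qquad\text{and put }\beta=\frac{\eps}{16r}.
\]
Fix $\eps>0$, independently of $\delta$, so small that $\psi(z_0)-y_0^2/2>c+2\eps$.

For $|\zeta-z|\le\delta\le1$ we have $u_1(\zeta)\le\max_{|\zeta'-z|\le3\delta}Q(\zeta')\le Q(z)+C\delta(1+|z|)$. Since $Q\ge y^2/(2r)$,
\[
\psi(\zeta)\le Q(z)-4\beta|z|^2-\eps+C\delta(1+|z|).
\]
When $z$ is real we have $u_1(\zeta)=u(\zeta)$, and we can use \eqref{eq:near} and $V\ge0$ instead. For a small enough $\delta$, therefore,
\begin{equation}\label{eq:psi}
\sup_{|\zeta-z|\le\delta}\psi(\zeta)\le
\begin{cases}Q(z)-2\beta|z|^2,&z\in\C,\\ V(z)-2\beta z^2,&z\in\R.\end{cases}
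\end{equation}

\paragraph{An entire function.}
Let $\chi$ be a smooth compactly supported cutoff, equal to $1$ near $z_0$ and supported where $|\psi-\psi(z_0)|\le\eps$. Apply \eqref{eq:hor} with weight $N\psi$ and $g=\bar\partial\chi/(z-z_0)$. The solution $f$ is holomorphic near $z_0$, and
\[
G_0=e^{N(\psi(z_0)-\eps)/2}\big(\chi-(z-z_0)f\big)
\]
is entire. It satisfies $|G_0(z_0)|^2=e^{N(\psi(z_0)-\eps)}$ and $\int|G_0|^2e^{-N\psi}(1+|z|^2)^{-3}\le C$.

Put $G(z)=G_0(z/\sqrt N)$. The mean value inequality for $|G_0|^2$ on discs of radius $\delta$, together with \eqref{eq:psi}, gives
\[
|G(z)|^2\le C(1+|z|^2)^3e^{Q^N(z)-2\beta|z|^2}.
\]
On $\R$ the same bound holds with $V^N$ in place of $Q^N$. Define
\[
M(z)=z\Big[G(z)\overline{G(-\bar z)}+G(-z)\overline{G(\bar z)}\Big].
\]
This function is odd and entire. It obeys both upper bounds because $Q$ and $V$ are even in each coordinate. Moreover $M(iy)=iy(|G(iy)|^2+|G(-iy)|^2)$, so the integral has no cancellation. Lemma~\ref{lem:local}, applied to $G$ on the segment from $i\sqrt Ny_0$ to $i\sqrt Ny_0+i$, gives for large $N$
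\[
\Big|\int_0^\infty M(iy)e^{-y^2/2}dy\Big|\ge\exp\big(N(\psi(z_0)-\eps-y_0^2/2)-O(\sqrt N)\big)\ge e^{cN}.\qquad\square
\]

\subsection{Proof of Lemma \ref{lem:k}}

Choose $c<c'<c(R)$ and take $M$ from Lemma~\ref{lem:M} for $c'$. Decrease $\beta$ so that $\beta\le1/(4r)$ and $\beta R^2\le c'-c$. Let $I=\int_0^{i\infty}M(\zeta)e^{\zeta^2/2}d\zeta$, so that $|I|\ge e^{c'N}$. Define the even entire functions
\[
D(z)=\frac{e^{-z^2/2}}{I}\int_0^zM(\zeta)e^{\zeta^2/2}d\zeta,\qquad K(z)=e^{-z^2/2}-D(z).
\]

\paragraph{Bounds on $D$ and $K$.}
On $\R$ we have $V^N(s)+s^2/2=\max\{L^2,s^2\}/2$. For $|s|\le|x|$, the integrand is therefore at most $C(e^{L^2/2-\beta s^2}+e^{(1/2-\beta)x^2})$ in modulus. Hence
\begin{equation}\label{eq:D}
|D(x)|\le Ce^{-c'N}\big(e^{(L^2-x^2)/2}+|x|e^{-\beta x^2}\big).
\end{equation}
For $z=x+iy$ with $y\ge0$, Cauchy's theorem gives $K(z)=I^{-1}e^{-z^2/2}\int_z^{x+i\infty}M(\zeta)e^{\zeta^2/2}d\zeta$. Since $Q^N(x+iv)-v^2/2$ decreases in $v\ge0$,
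\begin{equation}\label{eq:K}
|K(z)|\le C\exp\big(-c'N+Q^N(z)-\beta|z|^2\big).
\end{equation}
By evenness this holds on all of $\C$.

\paragraph{Passing to $\R^d$.}
As $K$ is even, $K_d(z)=K(\sqrt{z\cdot z})$ is entire on $\C^d$, where $z\cdot z=\sum_j z_j^2$. Write $z=x+iy$ and $\sqrt{z\cdot z}=a+ib$ with $a\ge0$. Then $a^2-b^2=|x|^2-|y|^2$ and $a^2+b^2\le|z|^2$, so
\[
s:=|x|^2-a^2=|y|^2-b^2\ge0.
\]
We have $-W'(t)\le t/r$ for $t\ge0$, and $0\le W\le R^2/(4r)$. Thus $W^N(a)-W^N(|x|)\le\min\{s,L^2/2\}/(2r)$, and
\[
W^N(a)-W^N(|x|)-\frac s{2r}+2\beta s\le\beta L^2\le(c'-c)N.
\]
Substitution in \eqref{eq:K} yields
\begin{equation}\label{eq:Kd}
|K_d(z)|\le C\exp\Big(-cN+\frac N2+W^N(|x|)+\frac{|y|^2}{2r}-\beta|z|^2\Big).
\end{equation}

\paragraph{The kernel.}
Set $k(\xi)=\int K_d(\xi+iy)\varphi_r(y)\,dy$. The bound \eqref{eq:Kd} justifies Fubini's theorem and the following contour shifts. First, $\hat k(\lambda)=e^{r|\lambda|^2/2}\hat K_d(\lambda)$. So $k*\varphi_r=K_d$ on $\R^d$, and \eqref{eq:D} gives the approximation bound. Second, for any $x\in\R^d$,
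\[
k(\xi)=(2\pi r)^{-d/2}\int K_d(x+iy)\exp\Big(\frac{(x+iy-\xi)\cdot(x+iy-\xi)}{2r}\Big)dy,
\]
whence
\[
|k(\xi)|\le C\exp\Big(-cN+\frac N2+W^N(|x|)+\frac{|x-\xi|^2}{2r}-\beta|x|^2\Big).
\]
Take $x$ on a ray from the origin through $\xi$, with $|x|=\max\{|\xi|,(L+|\xi|)/2\}$. This is the rescaled minimizer in \eqref{eq:UW}, and $e^{-\beta|x|^2}\le Cw(\xi)$. The bound on $k$ follows. \hfill$\square$

\subsection{Proof of Proposition \ref{prop:LC}}

Assume $F_1\ne F_2$. Put $\mu=F_1+F_2$ and $h=F_1-F_2$. Define the local mass $\Lambda=w*\mu$ and the local divergence $\Gamma=w*(h_r^2/\mu_r)$. We claim that, pointwise,
\begin{equation}\label{eq:point}
h_1^2/\mu_1\le C\Lambda^{1-a}\Gamma^a.
\end{equation}
Since $\int\Lambda=2\int w$ and $\int\Gamma=\LC_r\int w$, H\"older's inequality then proves the proposition.

By translation it suffices to prove \eqref{eq:point} at $0$, where we now evaluate $\Lambda$ and $\Gamma$. Let $\rho=\int e^{-|x|^2/2}d\mu$, so that
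\begin{equation}\label{eq:triv}
\frac{h_1(0)^2}{\mu_1(0)}\le\frac1\rho\Big(\int e^{-|x|^2/2}dh\Big)^2\le\rho\le\Lambda.
\end{equation}
Define $N$ by $\Gamma=\Lambda e^{-N}$. We must bound the left side of \eqref{eq:triv} by $C\Lambda e^{-aN}$, so we may assume that $N$ exceeds any fixed constant. Define $R_0\ge0$ by $\rho=\Lambda e^{-NR_0^2/2}$. If $R_0^2/2\ge a$, then \eqref{eq:triv} suffices.

Otherwise let $\theta=(J^*-a)/3$. Choose $R\ge0$ with $R^2\in\theta\mathbb Z$ and $R_0^2-\theta<R^2\le R_0^2$, and apply Lemma~\ref{lem:k} with $c=c(R)-\theta/2$. Only finitely many values of $R$ occur, so the constants are uniform. Since $R^2/2<J^*\le J(R)$, we have $J(R)=2c(R)-R^2/2$. Hence
\begin{equation}\label{eq:slack}
2c-R_0^2/2\ge J^*-3\theta/2>a+\theta.
\end{equation}

We next show that
\begin{equation}\label{eq:fill}
\int w(\xi)e^{U^N(\xi)}\varphi_r(\xi-x)\,d\xi\le CN^d\big(w(x)+e^{(L^2-|x|^2)/2}\big).
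\end{equation}
The region $|\xi|\ge L$ contributes at most $w*\varphi_r(x)\le Cw(x)$. For $|\xi|\le L$,
\[
U^N(\xi)-\frac{|\xi-x|^2}{2r}\le\frac{(L-|x|)(L+|x|-2|\xi|)}{2r}.
\]
If $|x|\le L$, this is at most $(L^2-|x|^2)/2$. If $|x|>L$, it is at most $-(|x|-L)^2/(2r)$, whose exponential is at most $CN^dw(x)$. This proves \eqref{eq:fill}.

Because $R\le R_0$, we have $\int(w+e^{(L^2-|x|^2)/2})\,d\mu=\Lambda+e^{L^2/2}\rho\le2\Lambda$. Lemma~\ref{lem:k}, the Cauchy--Schwarz inequality and \eqref{eq:fill} now give
\begin{align*}
\Big|\int e^{-|x|^2/2}dh\Big|&\le\int|k||h_r|+Ce^{-cN}\Lambda\\
&\le Ce^{-cN}\Big[\Big(e^N\Gamma\int we^{U^N}\mu_r\Big)^{1/2}+\Lambda\Big]\le CN^{d/2}e^{-cN}\Lambda.
\end{align*}
By \eqref{eq:triv} and \eqref{eq:slack}, $h_1(0)^2/\mu_1(0)\le CN^d\Lambda e^{-N(2c-R_0^2/2)}\le C\Lambda e^{-aN}$. \hfill$\square$

\subsection{Proof of Proposition \ref{prop:KL}}

Keep the function $\Lambda=w*(F_1+F_2)$, and note that $p_1\le\Lambda$. Since $|v|^2\le2|v+z|^2+2|z|^2$,
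\[
\Big(\frac{\varphi_r(v+z)}{w(v)}\Big)^{4r}\le\frac{e^{2|z|^2-|v|^2}}{w(v)^{4r}}\le Ce^{2|z|^2}\frac{\varphi_1(v)}{w(v)}.
\]
Set $v=y-x$ and integrate against $w(y-x)F_2(dx)/\Lambda(y)$, a measure of mass at most one. Jensen's inequality gives
\[
\Big(\frac{q_r(y+z)}{\Lambda(y)}\Big)^{4r}\le Ce^{2|z|^2}\frac{q_1(y)}{\Lambda(y)}.
\]
Let $Y\sim p_1$ and $Z\sim\varphi_{r-1}$ be independent, so that $Y'=Y+Z\sim p_r$. Using $\Lambda(Y)\le C\Lambda(Y')/w(Z)$, we obtain
\begin{equation}\label{eq:log}
\log\frac{p_1}{q_1}(Y)\le4r\log\frac{p_r}{q_r}(Y')+4r\log\frac{\Lambda}{p_r}(Y')+C(1+|Z|^2).
\end{equation}

Let $A=\{p_1(Y)>2q_1(Y)\}$. Its probability $\alpha$ is at most $6\LC_1$. Write $\ell(p,q)=p\log(p/q)-p+q\ge0$. Since $\ell(p,q)\le3(p-q)^2/(p+q)$ for $p\le2q$,
\[
\KL_1\le3\LC_1+\E\big[1_A\log(p_1/q_1)(Y)\big].
\]
We bound the last expectation by \eqref{eq:log}. When $\log(p/q)\ge2$ we have $p\log(p/q)\le2\ell(p,q)$, so
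\[
\E[1_A\log(p_r/q_r)(Y')]\le2\alpha+2\KL_r.
\]
For a positive random variable $T$, Jensen's inequality gives $\E[1_A\log T]\le\alpha\log(\E T/\alpha)$. Both $T=(\Lambda/p_r)(Y')$ and $T=\exp(|Z|^2/(4(r-1)))$ have $\E T\le C$. The other terms of \eqref{eq:log} thus contribute at most $C\alpha\log(C/\alpha)$, which proves the claim. \hfill$\square$

\section{Proofs of lower bounds}\label{app:lb}

\subsection{Proof of Lemma \ref{lem:h}}

We take $\beta$ small and then $N$ large depending on $\beta$. Here $C_0$ denotes constants depending only on $r$ and $R$.

\paragraph{Duality.}
Suppose no such $h$ exists. Then $|\int e^{-x^2/2}h|\le e^{-cN}\|h\|$ for every real $h\in C_c(\R)$. Regard the pairs $(h,h_r)$ as a subspace of the direct sum of the two weighted $L^2$ spaces. The Hahn--Banach and Riesz theorems give functions $D,k$ with $\int e^{-x^2/2}h=\int Dh+\int kh_r$ for all such $h$, and
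\begin{equation}\label{eq:dual}
\int D^2e^{-2V^N-2\beta x^2}+e^{-N}\int k^2e^{-U^N-2\beta x^2}\le e^{-2cN}.
\end{equation}
Thus $D=e^{-x^2/2}-K$ almost everywhere, where $K=k*\varphi_r$ is entire. We use this formula to extend $D$ to $\C$. Define
\[
M=K'+zK=-(D'+zD).
\]

\paragraph{Pointwise bounds.}
By \eqref{eq:UW}, $U^N(\xi)-(x-\xi)^2/r\le2W^N(x)$. Multiply this by $1-5\beta r$ and use $2\beta\xi^2\le4\beta x^2+4\beta(x-\xi)^2$ to obtain
\[
U^N(\xi)+2\beta\xi^2-\frac{(x-\xi)^2}r\le2W^N(x)+4\beta x^2+C_0\beta N-\beta(x-\xi)^2.
\]
Since $|\varphi_r(z-\xi)|=e^{y^2/(2r)}\varphi_r(x-\xi)$, the Cauchy--Schwarz inequality and \eqref{eq:dual} give
\begin{equation}\label{eq:Kdual}
|K(z)|\le\exp\big(-cN+Q^N(z)+2\beta x^2+C_0\beta N\big).
\end{equation}
The exponent varies by $O(\sqrt N+|z|)$ on unit discs. Cauchy's estimate therefore yields
\begin{equation}\label{eq:M1}
|M(z)|\le\exp\big(-cN+Q^N(z)+3\beta|z|^2+C_0\beta N\big).
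\end{equation}
For real $x$, \eqref{eq:dual} gives
\[
\|D\|_{L^2[x,x+1]}\le\exp\big(-cN+V^N(x)+\beta x^2+O(\sqrt N+|x|)\big).
\]
By \eqref{eq:Kdual}, $|D|\le\exp(CN+2\beta(|x|+3)^2)$ within distance $3$ of $x$. Lemma~\ref{lem:local} now shows that
\begin{equation}\label{eq:M2}
|D(x)|+|M(x)|\le\exp\big(-cN+V^N(x)+3\beta x^2+C_0\beta N\big).
\end{equation}
Since $c>R^2/2=V(0)$, for small $\beta$ and large $N$ this gives $|1-K(0)|=|D(0)|<1/2$.

\paragraph{The contradiction.}
We have $(Ke^{z^2/2})'=Me^{z^2/2}$, and $K(iy)e^{-y^2/2}\to0$ as $y\to\infty$ by \eqref{eq:Kdual}. Hence
\begin{equation}\label{eq:contra}
\frac12<|K(0)|\le\int_0^\infty|M(iy)|e^{-y^2/2}dy.
\end{equation}
On the other hand, consider the subharmonic function
\[
u(z)=\frac{N^{-1}\log|M(\sqrt Nz)|+c-C_0\beta+3\beta(y^2-x^2)}{1+12\beta r}.
\]
By \eqref{eq:M1}, its numerator is at most $Q+6\beta y^2\le(1+12\beta r)Q$. By \eqref{eq:M2}, the numerator is at most $V$ on $\R$. So $u\in\cS_R$.

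For $y>0$ we thus have both $u(iy)\le c(R)+y^2/2$ and $u(iy)\le Q(iy)$. With $\lambda=14\beta r/(r-1)<1$, these give
\begin{align*}
(1+12\beta r)u(iy)&\le(1-\lambda)\big(c(R)+y^2/2\big)+(\lambda+12\beta r)Q(iy)\\
&\le c(R)+C_0\beta+(1/2-\beta)y^2.
\end{align*}
Undoing the scaling,
\[
|M(iy)|e^{-y^2/2}\le\exp\big(-N(c-c(R)-C_0\beta)-\beta y^2\big).
\]
As $c>c(R)$, this contradicts \eqref{eq:contra} for small $\beta$ and large $N$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:main}(b)}

Since $J^*<1$, we may assume $\gamma>1$. Choose $R$ with $J(R)<1/\gamma$, and then $c>\max\{c(R),R^2/2\}$ with $2c-R^2/2<1/\gamma$. Take $h$ from Lemma~\ref{lem:h}. By the Cauchy--Schwarz inequality,
\[
\int|h|e^{V^N}\le C,\qquad \tau:=\frac12\int h=\frac12\int h_r=O(e^{-N/2}).
\]
Define
\[
\nu=|h|\,dx+\delta_L+\delta_{-L}+e^{-\beta x^2}1_{\{|x|\ge L\}}dx,\qquad Z=\nu(\R)\in[2,C],
\]
and let $F_1=\nu/Z$ and $F_2=(\nu+\frac12h\,dx)/(Z+\tau)$. For large $N$ their likelihood ratio lies in $[1/3,3]$. So $H_t^2$, $\KL_t$ and $\int(p_t-q_t)^2/\nu_t$ agree up to constant factors. Since
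\[
F_2-F_1=\frac{\frac12h\,dx-\tau\nu/Z}{Z+\tau},
\]
the triangle inequality gives
\begin{equation}\label{eq:X}
C^{-1}X_t-Ce^{-N/2}\le H_t\le CX_t+Ce^{-N/2},\qquad X_t^2:=\int h_t^2/\nu_t.
\end{equation}

\paragraph{Variance $r$.}
We have $\nu_r(\xi)\ge C^{-1}e^{-U^N(\xi)-2\beta\xi^2}$. For $|\xi|\le L$ this follows from the two atoms. For $|\xi|>L$ it follows from the last term of $\nu$ on a unit interval adjacent to $\xi$. Thus $\|h\|=1$ gives $X_r^2\le Ce^{-N}$.

\paragraph{Variance $1$.}
For $0\le\xi\le1$ and every $x$,
\[
-V^N(x)-(x-\xi)^2/2\le-L^2/2+L.
\]
As $\int e^{V^N}d\nu\le C$, it follows that $\nu_1\le Ce^{-L^2/2+L}$ on $[0,1]$. The entire function $h_1$ is bounded by $C$ on $|z|\le3$, and $h_1(0)\ge e^{-cN}/\sqrt{2\pi}$. Lemma~\ref{lem:local} gives $\|h_1\|_{L^2[0,1]}\ge e^{-cN}/(CN^3)$. Hence
\[
X_1^2\ge\exp\big(-N(2c-R^2/2)-O(\sqrt N)\big).
\]
By \eqref{eq:X}, $H_r\le Ce^{-N/2}$ and $H_1\ge2e^{-N/(2\gamma)}$ for large $N$.

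\paragraph{Support.}
For a large constant $A$, both distributions give mass at most $e^{-2N}$ to $\{|x|>A\sqrt N\}$, because $\int h^2e^{2\beta x^2}\le1$. Push both forward by the projection onto $[-A\sqrt N,A\sqrt N]$. This changes $H_1$ and $H_r$ by $O(e^{-N})$ and preserves the bounds on the likelihood ratio. In particular, $\KL_r\le CH_r^2\le Ce^{-N}$ and $H_1^2\ge e^{-N/\gamma}$. \hfill$\square$

\section{Proof of Theorem \ref{thm:eval}}\label{app:eval}

We prove the three statements for $1/J^*$, using only the definition \eqref{eq:J}. We use the maximum principle for subharmonic functions bounded above on a strip or half-strip. Note also that $Q(iy)-y^2/2$ decreases in $y\ge0$.

\subsection{Strict inequality}

Let $\omega=r^{-1/2}$ and $T=r\omega$. Then $Q(x+iT)=\omega T+W(x)$, so every $u\in\cS_R$ satisfies
\[
u(x+iy)\le\omega y+\cP V(x+iy)+\cP W(x+i(T-y)),\qquad0\le y\le T.
\]
Both $V$ and $W$ are $O(R^2)$ and supported on $[-R,R]$. As $R\to0$, the two Poisson terms are therefore $O(R^2)$ everywhere, and $O(R^3)$ for $y$ in a fixed neighborhood of $\omega\in(0,T)$. For $y\ge T$ we have $u(iy)-y^2/2\le\omega T-T^2/2+O(R^2)$.

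The function $\omega y-y^2/2$ has its unique maximum $1/(2r)$ at $y=\omega$. Hence $c(R)\le1/(2r)+O(R^3)$. For small $R>0$,
\[
J(R)\le1/r-R^2/2+O(R^3)<1/r.
\]

\subsection{Large variance ratios}

Direct integration gives, with $\vartheta=\arctan(R/y)$,
\[
\Pi_R(y):=2\,\cP V(iy)=\frac2\pi\big[(R^2+y^2)\vartheta-Ry\big]\le\min\Big\{R^2,\frac{4R^3}{3\pi y}\Big\},
\]
\[
\partial_R\Pi=\frac4\pi R\vartheta,\qquad\partial_y\Pi=-\frac4\pi(R-y\vartheta),\qquad\partial_y^2\Pi=\frac4\pi\Big(\vartheta-\frac{Ry}{R^2+y^2}\Big)<2.
\]
For $b>0$, set
\[
\Phi_b(R,y)=2\kappa by+\Pi_R(y)-y^2-R^2/2.
\]
This function is concave in $y$, and $\partial_y\Phi_b(b,b)=0$ by the value of $\kappa$. Also $\partial_R\Phi_b=R(4\vartheta/\pi-1)$ changes sign from negative to positive at $R=y$. So $(b,b)$ is a saddle point:
\begin{equation}\label{eq:saddle}
\Phi_b(b,y)\le\Phi_b(b,b)=\kappa b^2\le\Phi_b(R,b)\qquad(R\ge0,\ y>0).
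\end{equation}

\paragraph{Lower bound on $1/J^*$.}
Take $R=b=(\kappa^2r-1/(2r))^{-1/2}$ and $T=r\kappa b$. Then
\[
Q(x+iT)\le\frac12+\frac{b^2}{4r}+\frac{T^2}{2r}=\kappa bT.
\]
Every $u\in\cS_b$ thus satisfies $u\le\kappa by+\cP V$ for $0\le y\le T$, and $u(iy)-y^2/2\le\kappa bT-T^2/2$ for $y\ge T$. Hence $2c(b)-b^2/2\le\sup_y\Phi_b(b,y)=\kappa b^2$. So $J(b)\le\kappa b^2$, and
\[
1/J^*\ge\kappa r-\frac1{2\kappa r}\ge\kappa r-\frac1{2r}.
\]

\paragraph{Upper bound on $1/J^*$.}
For $R^2\le2\kappa$ and $y>0$, we claim that
\begin{equation}\label{eq:E}
2\kappa y+\Pi_R(y)-\frac{y^2}r=\kappa^2r+\Pi_R(y)-\frac{(y-\kappa r)^2}r\le\kappa^2r+\frac{3\kappa}r=:E.
\end{equation}
If $y\ge0.4\kappa r$, then $\Pi_R(y)\le1.46/y\le3.22/r$. Otherwise
\[
\Pi_R(y)-(y-\kappa r)^2/r\le2\kappa-0.36\kappa^2r\le1/(0.36r).
\]
Both bounds are below $3\kappa/r$, which proves \eqref{eq:E}.

Put $b=E^{-1/2}$. We show that $J(R)\ge\kappa b^2$ for every $R$, which gives $1/J^*\le\kappa r+3/r$. This is immediate if $R^2\ge2\kappa b^2$. Otherwise let $u=\kappa b|y|+\cP V$, which equals $V$ on $\R$. Since $V$ is even and decreasing in $|x|$, we have $\cP V(x+iy)\le\cP V(iy)$. Rescaling \eqref{eq:E} by $b$ then gives $u\le\frac12+\frac{y^2}{2r}\le Q$.

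It remains to check that $u$ is subharmonic at real points. The function $V+x^2/2$ is convex and $0\le V\le R^2/2$, so $2V(x)-V(x+s)-V(x-s)\le\min\{s^2,R^2\}$. Therefore
\[
V(x)-\cP V(x+iy)=\frac{|y|}\pi\int_0^\infty\frac{2V(x)-V(x+s)-V(x-s)}{s^2+y^2}ds\le\frac{2R}\pi|y|.
\]
We have $\kappa b>2R/\pi$ because $\kappa>8/\pi^2$. The mean of $u$ on a circle of radius $s$ about $x$ is at least $V(x)-s^2/2+(\kappa b-2R/\pi)\,2s/\pi$, which exceeds $u(x)$ for small $s$. Thus $u\in\cS_R$, and \eqref{eq:saddle} gives $J(R)\ge\Phi_b(R,b)\ge\kappa b^2$.

\subsection{Small variance ratios}

Let $\tau=1-1/r\downarrow0$ and write $v=Q-u$. By \eqref{eq:J},
\begin{equation}\label{eq:v}
2c(R)-\frac{R^2}2=1-\frac{\tau R^2}2-\inf_{u\in\cS_R,\ y>0}\big[2v(iy)+\tau y^2\big].
\end{equation}
For fixed $A,\lambda>0$,
\begin{equation}\label{eq:opt}
\inf_{y>0}\big[Ae^{-\lambda y}+\tau y^2\big]=(\lambda^{-2}+o(1))\,\tau\log^2(1/\tau).
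\end{equation}
The Laplacian of $Q$ vanishes for $|x|<R/2$ and is at least $1/r$ elsewhere.

\paragraph{Upper bound on $J^*$.}
Fix $0<R<\sqrt2$. Each $v$ is nonnegative, and it is superharmonic on the half-strip $|x|<R/2$, $y>0$. On its base, for $r$ near $1$,
\[
v\ge Q-V\ge\frac12+\frac{R^2}{4r}-\frac{R^2}2\ge\frac{2-R^2}8.
\]
The minimum principle gives $v\ge\frac{2-R^2}{8}\cos(\pi x/R)e^{-\pi y/R}$ on the half-strip. By \eqref{eq:v} and \eqref{eq:opt},
\[
J^*\le1-(R^2/\pi^2+o(1))\,\tau\log^2(1/\tau).
\]

\paragraph{Lower bound on $J^*$.}
If $R>\sqrt2$ then $J(R)>1$, so assume $R\le\sqrt2$ and $r\le2$. Fix $0<\lambda<\pi/\sqrt2$. Choose a positive smooth function $X$ that equals $\cos(\lambda x)$ on $|x|\le1/\sqrt2$ and is constant for large $|x|$. Let $B=\sup|X''/X+\lambda^2|$, and set
\[
v(x+iy)=\frac1{2B}\log\big(1+AX(x)e^{-\lambda|y|}\big),
\]
with $A$ so large that $v\ge1$ on $\R$. These choices do not depend on $r$ or $R$.

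Off the real axis, concavity of the logarithm gives $\Delta v\le0$ for $|x|\le1/\sqrt2$ and $\Delta v\le1/2$ elsewhere. Across the real axis $v$ has a concave corner. So $\Delta v\le\Delta Q$ as distributions, and $u=Q-v$ is subharmonic. On $\R$ we have $Q\le1$, so $u\le0\le V$. Hence $u\in\cS_R$. Since $2v(iy)\le(A/B)e^{-\lambda y}$, \eqref{eq:v} and \eqref{eq:opt} give
\[
J^*\ge1-(\lambda^{-2}+o(1))\,\tau\log^2(1/\tau).
\]
Letting $R\uparrow\sqrt2$ in the first bound and $\lambda\uparrow\pi/\sqrt2$ in the second proves (c), because $\tau\sim\eta$. \hfill$\square$

\section{Proofs in Section \ref{sec:alg}}

We use \citet[Corollary 2.2]{sg}, rescaled to variance $r$. If $F$ is supported on $[-A,A]$, a nonparametric maximum likelihood estimate $\hat F$ from $n'\ge2$ samples of $F*\varphi_r$ satisfies $\E H_r^2(\hat F,F)\le C(1+A)(\log n')^2/n'$. Theorem~\ref{thm:main}(a) and Jensen's inequality give, for each $\gamma>\gamma(r)$,
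\begin{equation}\label{eq:mle}
\E H_1^2(\hat F,F)\le C\Big(\frac{(1+A)\log^2n'}{n'}\Big)^{1/\gamma}.
\end{equation}

\subsection{Proof of Theorem \ref{thm:alg}}

Multiply all arm means and observations by $\sqrt m$. Then $A=\sqrt m$, and averages of $m$ and $m/r$ pulls have noise variances $1$ and $r$.

For (a), compute $\hat F$ from the $n'$ averages. Generate an artificial table of $n$ arms from $\hat F$, with $m$ pulls each, and run the given algorithm on it. A row's average is sufficient for its arm's mean. So, given $\hat F$, an artificial row and a real row are at Hellinger distance $H_1(\hat F,F)$. Squared Hellinger distance is subadditive over rows, so the two output laws are within total variation $(n\,\E H_1^2(\hat F,F))^{1/2}$. By \eqref{eq:mle} with $\gamma=(1+\theta/2)\gamma(r)$, this is at most $\delta$ for the stated $n'$.

For (b), fix $\gamma\in(\gamma(r)-\theta,\gamma(r))$ and apply Theorem~\ref{thm:main}(b) with $N=\gamma\log(n/\log n)$. The supports lie in $[-\sqrt m,\sqrt m]$ when $m\ge C\log n$. We have $nH_1^2\ge\log n$, so the likelihood ratio test has vanishing error. Also $n^{\gamma(r)-\theta}\KL_r\to0$. The observations of an $(n^{\gamma(r)-\theta},m/r)$-algorithm are a randomized function of the full table of that size. Data processing and Pinsker's inequality complete the proof. \hfill$\square$

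\subsection{Proof of Corollary \ref{cor:dec}}

The upper bound is \eqref{eq:mle}. For the lower bound, apply Theorem~\ref{thm:main}(b) with $N=\log n$ and any $\gamma<\gamma(r)$. The pair is supported on $[-A_n,A_n]$ for large $n$, and it satisfies $n\KL_r\le C$ and $H_1^2\ge n^{-1/\gamma}$. Le Cam's two-point bound gives risk at least $n^{-1/\gamma}/C$. \hfill$\square$

\end{document}
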